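# THE EXACT SPEED OF ALIGNMENT-GATED MOMENTUM: A 4/7 EXPONENT AND A SHARP THRESHOLD FOR ACCELERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heavy-ball momentum does not accelerate on smooth strongly convex functions: under every constant tuning, its worst-case error needs at least order $\kappa$ steps to shrink by a constant factor. Alignment-Gated Momentum (AGAM) keeps the heavy-ball buffer but scales its contribution to each step by a cosine gate. We determine what this gate achieves. With one gate for the whole parameter vector, optimally tuned AGAM-SGD has decay time $\Theta(\kappa^{4/7})$, strictly between heavy ball and Nesterov's method. Multiplying the gate by any positive constant below $12/13$ gives the optimal order $\Theta(\sqrt\kappa)$, and $12/13$ is sharp. Both results belong to a classification of increasing bi-Lipschitz gates into three phases, with exponents $1/2$, $4/7$ and $1$. The first phase boundary is set by the best constant in Hardy's inequality. Gating each tensor separately returns the worst case to $\Theta(\kappa)$.

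## 1 INTRODUCTION

Several recent optimizers weaken momentum when it disagrees with the current gradient. AGAM (Anonymous, 2027) does so without changing the stored buffer. It mixes the heavy-ball direction with the gradient, giving the former the weight $(1+s)/2$, where $s$ is the cosine between them. Its authors report faster training and tolerance of larger learning rates. Their theory gives a descent certificate, a stationarity bound and an unaccelerated linear rate, and they note that it does not establish acceleration.

The central question is therefore open: does the gate make momentum faster, and by how much? The base method is a demanding starting point, because heavy ball can cycle whenever it is tuned aggressively enough to accelerate (Goujaud et al., 2023). The spectral theory of linear momentum methods does not apply. The gate is nonlinear, and near a small gradient it can move from fully open to fully closed in one step.

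**Our approach.** We balance the mechanical energy of the iteration. To leading order, the gate injects energy in only one way: an aligned step runs with an open gate into rising ground. Convexity then forces a detour before the iterate can align again. Hardy's inequality gives the least energy that this detour dissipates, and the geometry of the cheapest detours produces the exponent $4/7$.

**Our Key Contributions:**

- **Exact complexity:** We prove matching upper and lower bounds for every increasing bi-Lipschitz gate off two boundary lines. The cosine gate has exponent $4/7$.
- **Optimal gates:** A condition on two values of the gate decides whether it reaches Nesterov's order.
- **Stability:** The cosine gate raises the largest safe learning rate from order $(1-\beta)/L$ to order $(1-\beta)^{1/4}/L$.
- **Granularity:** With tensor-wise gates, coupling between tensors can remove the entire speedup.

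## 2 RELATED WORK

### 2.1 Heavy-Ball Momentum

Heavy ball has decay time $\Theta(\sqrt\kappa)$ on quadratics (Polyak, 1964). Nesterov's method attains this order on all smooth strongly convex functions, where it is optimal in high dimension (Nesterov, 2018). On that class, Ghadimi et al. (2015) give a convergence region for heavy ball, and Lessard et al. (2016) exhibit a cycle. Goujaud et al. (2023) prove that no constant tuning accelerates, and Hernanz (2026) shows that the best decay time is asymptotic to $\kappa/8$. Appendix C borrows the use of symmetric cycles and squared-distance objectives from Goujaud et al.

### 2.2 Quasi-Hyperbolic Momentum

A constant gate $a$ gives quasi-hyperbolic momentum (Ma & Yarats, 2019). The closest work to ours is that of Pasechnyuk-Vilensky & Takáč (2026), who characterize the rates of stationary linear methods. They show that acceleration requires at least half a step of extrapolation. A constant gate extrapolates by $(1-a)/a$ steps as $\beta\to1$, so their barrier is $a=2/3$. This boundary reappears in Theorem 4.1 and is theirs for constant gates. The intermediate phase and its boundary arise only for gates that respond to alignment.

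### 2.3 Alignment-Aware Methods and Restarts

Liang et al. (2024) show that sign-consistent masks preserve the decrease of a Hamiltonian in continuous time, and they list a strict rate improvement as future work. Our energy argument starts from their sign observation and then accounts for the energy created by discrete steps. Adaptive restarts (O'Donoghue & Candès, 2015) and hybrid heavy-ball methods (Le & Teel, 2020) also react to misalignment, but they modify the buffer. We know of no earlier decay-time bound for AGAM-SGD of order below $\kappa$.

## 3 SETTING: ALIGNMENT-GATED MOMENTUM

Let $\mathcal F$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension, and let $\kappa=L/\mu$. We normalize $L=1$, the minimizer to $0$, and the minimum to $0$. With learning rate $\eta>0$, momentum $\beta=1-\delta\in[0,1)$ and $g_t=\nabla f(x_t)$, the iteration is

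$$
\begin{aligned}
m_t&=\beta m_{t-1}+g_t, & s_t&=\operatorname{cossim}(g_t,m_t), & \gamma_t&=\phi(s_t),\\
u_t&=\gamma_tm_t+(1-\gamma_t)g_t, & x_{t+1}&=x_t-\eta u_t.
\end{aligned}\tag{1}
$$

We set $s_t=1$ if $g_t=0$, and $s_t=0$ if $m_t=0\ne g_t$. The class and the iteration are invariant under the rescaling $f\mapsto f(k\,\cdot)/k^2$.

A gate $\phi:[-1,1]\to[0,1]$ is *admissible* if all its difference quotients lie in some interval $[\lambda,\Lambda]\subset(0,\infty)$. All gates below are admissible. Write

$$a=\phi(0),\qquad b=\phi(1),\qquad \chi=1-\tfrac32a .$$

The cosine gate $\phi(s)=(1+s)/2$ has $a=\frac12$ and $b=1$. With this gate, (1) is AGAM-SGD on one tensor, or equivalently its model-wide variant.

The worst-case rate and the optimal *decay time* are

$$r(\eta,\beta)=\liminf_{t\to\infty}-\frac1t\log\sup\|x_t\|,\qquad \mathcal T_\phi(\kappa)=\Big(\sup_{\eta,\beta}r(\eta,\beta)\Big)^{-1}.$$

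The first supremum is over $f\in\mathcal F$ and initial states with $\|x_1\|+\|m_0\|\le1$.

## 4 THEORETICAL ANALYSIS

### 4.1 Three Phases

**Theorem 4.1 (Exact exponents).** *As $\kappa\to\infty$, with constants depending only on $\phi$,*

$$
\mathcal T_\phi(\kappa)=
\begin{cases}
\Theta(\kappa^{1/2}) & \text{if } a<2/3 \text{ and } 4b+5a<6,\\
\Theta(\kappa^{4/7}) & \text{if } a<2/3 \text{ and } 4b+5a>6,\\
\Theta(\kappa) & \text{if } a>2/3.
\end{cases}
$$

*If each tensor has its own gate, and the worst case also ranges over partitions into tensors, the decay time is $\Theta(\kappa)$ for every admissible $\phi$.*

The gate $k(1+s)/2$ has $4b+5a=13k/2$. Its exponent is therefore $1/2$ for $0<k<12/13$ and $4/7$ for $12/13<k\le1$.

### 4.2 Convergence and Stability

Define the energy

$$E_t=\frac{f(x_t)}{\eta}+\frac a{2\beta}\|m_t\|^2 .$$

**Theorem 4.2 (Convergence).** *Let $a<2/3$. There are $c_0,C_0>0$, depending only on $\phi$, with the following property. Suppose that $\eta,\delta\le c_0$, and that either $4b+5a<6$ or $\delta\ge C_0\eta^4$. Then for every $f\in\mathcal F$ and every initial state,*

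$$E_t\le C_0\exp\big(-c_0(t-1)\min\{\delta,\eta\mu/\delta\}\big)E_1 .$$

For the cosine gate, take $\eta=\kappa^{-1/7}$, $\delta=C_0\kappa^{-4/7}$ and $m_0=0$. Then $f(x_t)\le\varepsilon f(x_1)$ after $O(\kappa^{4/7}\log(2/\varepsilon))$ steps.

**Theorem 4.3 (Non-convergence from rest).** *Let $a<2/3$ and $4b+5a>6$. There is $c_1>0$, depending only on $\phi$, with the following property. If $\eta\le8$, $\delta\le c_1\eta^4$ and $\mu\le c_1\eta^7$, then for every horizon there are $f\in\mathcal F$ and $x_1\ne0$ such that, with $m_0=0$, all iterates up to that horizon satisfy $\|x_t\|\ge c_1\|x_1\|$.*

Call a learning rate *safe* if $r(\eta,\beta)>0$ for every $\kappa$. By these two theorems and Lemma 4.5 below, the supremum of the safe learning rates in the middle phase has order $(1-\beta)^{1/4}$ as $\beta\to1$. For heavy ball it has order $1-\beta$ (Ghadimi et al., 2015; Goujaud et al., 2023).

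The proofs explain the fourth power. At unit momentum, a detour that gains energy lasts at least order $1/\eta$ steps and gains at most order $\eta^3$. Friction removes at least order $\delta/\eta$ during that time, so it wins once $\delta\gg\eta^4$.

### 4.3 Cycles and Quadratics

**Proposition 4.4 (Cycles).** *Suppose that (i) $a>2/3$, or (ii) gating is tensor-wise. There is $c_2>0$, depending only on $\phi$, such that whenever $\eta\le8$ and $\delta,\mu\le c_2\eta$, the iteration has a nonconstant periodic orbit on some $f\in\mathcal F$. In case (ii), the example has $O(1/\eta)$ scalar tensors.*

Case (ii) needs coupling. If $f$ is a sum of functions of separate tensors, Theorem 4.2 applies to each tensor.

**Lemma 4.5 (Quadratic limits).** *If $\eta\ge8$, then $r\le0$. If $\eta<8$ and $\kappa$ is large, then $r\le C\min\{\sqrt{\eta\mu},\,\eta\mu/\delta\}$ for an absolute constant $C$. Both bounds are witnessed with $m_0=0$.*

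*Proof of Theorem 4.1.* For the upper bounds, apply Theorem 4.2 with $(\eta,\delta)=(c_0,\sqrt{c_0\mu})$ in the first phase and $(\mu^{1/7},C_0\mu^{4/7})$ in the second. In the remaining cases, $\beta=0$ gives gradient descent.

For the lower bounds, consider a tuning with $r>0$, so that $\eta<8$. Lemma 4.5 gives $r=O(\sqrt\mu)$, which settles the first phase.

In the second phase, if $\mu>c_1\eta^7$, then $r\le C\sqrt{\eta\mu}=O(\mu^{4/7})$. Otherwise Theorem 4.3 forces $\delta>c_1\eta^4$, and $r=O(\mu/\eta^3)=O(\mu^{4/7})$.

In the remaining cases, Proposition 4.4 forces $\mu>c_2\eta$ or $\delta>c_2\eta$. Either gives $r=O(\mu)$. □

## 5 CONCLUSION

One cosine gate improves the worst-case exponent of heavy ball from $1$ to $4/7$, and a slightly smaller gate reaches the optimal $1/2$. These results concern exact gradients, constant tunings and dimension-free worst cases. They do not cover the boundaries $a=2/3$ and $4b+5a=6$, or the Adam and Lion variants. The lower bounds for the first two phases hold from an empty buffer, whereas the cycles of Proposition 4.4 start from a nonzero one.

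## A PROOF OF THEOREM 4.2

Fix a small $\epsilon>0$, to be chosen in terms of $\phi$. In this appendix, $c$ and $C$ depend only on $\phi$, while $O(\cdot)$ may also depend on $\epsilon$. The symbol $o(1)$ tends to zero as $\eta+\delta\to0$ with $\epsilon$ fixed, uniformly over functions and trajectories. We write $z^\pm=\max\{\pm z,0\}$.

### A.1 Energy balance

Set

$$G_t=\|g_t\|,\quad M_t=\|m_t\|,\quad \Delta_t=\|g_{t+1}-g_t\|,\quad S_t=(s_t^-)^2G_tM_t,$$

$$p_t=\langle g_t,m_t\rangle,\quad q_t=\langle g_{t+1},m_t\rangle,\quad D_t=p_t-q_t,\quad B_t=\frac{f(x_t)-f(x_{t+1})}\eta-\langle g_{t+1},u_t\rangle .$$

A convex function with $1$-Lipschitz gradient satisfies $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|\nabla f(y)-\nabla f(x)\|^2$ (Nesterov, 2018, Theorem 2.1.5). Hence $B_t\ge\Delta_t^2/(2\eta)$ and $G_t^2\le2\eta E_t$. Expanding $M_{t+1}^2$ gives the identity

$$E_{t+1}-E_t=-(\gamma_t-a)q_t-(1-\gamma_t)\langle g_{t+1},g_t\rangle+\frac a{2\beta}G_{t+1}^2-\frac{a(1-\beta^2)}{2\beta}M_t^2-B_t.\tag{2}$$

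Define the dissipation

$$d_t=G_t^2+\Delta_t^2/\eta+\delta M_t^2+S_t .$$

Since $G_t\Delta_t+\Delta_t^2=o(1)d_t$, identity (2) yields

$$E_{t+1}-E_t\le(\gamma_t-a)(G_t^2-q_t)-\chi G_t^2-a\delta M_t^2-B_t+o(1)d_t.\tag{3}$$

Fix $t_0<t_1$. Unmarked sums run over $t_0\le t<t_1$. Put $\Sigma=\sum d_t$ and $\bar E=\max_{t_0\le t\le t_1}E_t$. Call $t$ *slow* if $\epsilon^2M_t\le G_t$.

**Lemma A.1.** *We have $D_t^-=o(1)d_t$, and*

$$\sum|D_t|\le C\Sigma+o(1)\bar E,\qquad \sum_{t\text{ slow}}G_t^2=o(1)(\Sigma+\bar E).$$

*Proof.* Monotonicity of the gradient gives $\langle g_t-g_{t+1},u_t\rangle\ge0$, so $\gamma_tD_t^-\le G_t\Delta_t$. This proves the first claim when $\gamma_t\ge a/2$. We also have $D_t^-\le M_t\Delta_t$, and therefore

$$(\gamma_tM_t+G_t)D_t^-\le2G_tM_t\Delta_t\le2\eta G_tM_t(\gamma_tM_t+G_t).$$

Thus $D_t^-\le2\eta G_tM_t$. If $\gamma_t<a/2$, then $s_t\le-a/(2\Lambda)$, and this bound is at most $C\eta S_t$.

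The buffer recursion gives $\beta D_t=p_t-p_{t+1}-\delta p_t+G_{t+1}^2$. Here $\delta|p_t|\le d_t$ and $|p_t|\le C\sqrt\eta E_t$. Summing, and using $|D_t|=D_t+2D_t^-$, proves the second claim.

For the third, let $\Psi(g,m)=\|g\|\langle g,m\rangle/\rho$, where $\rho=(\|g\|^2+\|m\|^2)^{1/2}$, and let $\Psi(0,0)=0$. Direct differentiation gives

$$|\Psi|\le\|g\|^2,\quad\|\nabla\Psi\|\le C\|g\|,\quad|\langle m,\nabla_m\Psi\rangle|\le\|g\|^2,\quad\langle g,\nabla_m\Psi\rangle\ge\|g\|^5/\rho^3 .$$

Move along segments through $(g_t,m_t)$, $(g_t,\beta m_t)$, $(g_t,\beta m_t+g_t)$ and $(g_{t+1},m_{t+1})$. The first and last segments change $\Psi$ by $o(1)d_t$. The middle segment never decreases $\Psi$, and increases it by at least $c\epsilon^6G_t^2$ when $t$ is slow. Sum over $t$ and use $|\Psi(g_t,m_t)|\le2\eta E_t$. □

### A.2 The cost of realigning

Call $t$ *aligned* if $s_t>\epsilon$. For aligned $t$, put

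$$P_t=q_t^-,\qquad \tilde P_t=(P_t-B_t/\gamma_t)^+ .$$

Since $p_t\ge0$, we have $\tilde P_t\le P_t\le|D_t|$.

**Lemma A.2.** *Relabel two consecutive aligned times as $0$ and $T$. Write $P=P_0$, $\tilde P=\tilde P_0$, $\mathcal D=\sum_{t=0}^{T-1}d_t$ and $Q=\sum_{t=0}^{T-1}G_t^2$. For small $\eta$ and $\delta$, either $\tilde P\le3\epsilon(\mathcal D+P)$, or both*

$$\tilde P\le\tfrac23Q+C\epsilon(\mathcal D+P)\qquad\text{and}\qquad\delta=O(\eta^4).$$

*Proof.* Suppose the first alternative fails. Then $\mathcal D=O(P)$ and $\tilde P>3\epsilon P>0$. Rescale so that $M_0=1$.

*Step 1: a window with nearly constant momentum.* We have

$$\epsilon G_0+P\le D_0\le\Delta_0=O(\sqrt{\eta P}).$$

Consequently,

$$P=O(\eta),\qquad G_t=O\big(\sqrt{(t+1)\eta P}\big)\ \ (0\le t\le T),\qquad\sum_{t=0}^TG_t^2=O(P).\tag{4}$$

Let $k_t=\|m_t-m_{t-1}\|\le G_t+\delta M_{t-1}$. Then $\sum_{t=1}^Tk_t^2=O(P)$ and $\sum_{t=1}^{T-1}k_t^2\le Q+o(P)$.

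Let $n$ be the first $t\ge1$ at which $t=T$, or $G_t\le\epsilon P$, or $t\ge P^{-1/2}$. By Cauchy–Schwarz,

$$\|m_t-m_0\|+\sum_{j=0}^tG_j=O(\sqrt{tP})=o(1)\qquad(1\le t\le n).\tag{5}$$

A time $1\le t<n$ with $s_t<-\epsilon$ has $S_t\ge\epsilon^3P/2$, so there are $O(1)$ such times. At the other times in this range, $|\gamma_t-a|\le\Lambda\epsilon$. The clock $\tau_t=\sum_{j=0}^{t-1}\gamma_j\ge a$ therefore satisfies

$$|\tau_t-at|\le\Lambda\epsilon t+O(1),\qquad t=O(\tau_t)\qquad(1\le t\le n).\tag{6}$$

*Step 2: the average slope at both ends.* Define

$$X_t=\sum_{j=0}^{t-1}u_j,\qquad F_t=\frac{f(x_t)-f(x_0)}\eta,\qquad Z_t=\frac{F_t}{\tau_t}.$$

The definition of $B_0$ and (4) give $Z_1=\tilde P+o(P)$.

Convexity gives $F_j-F_{j-1}\le q_{j-1}^-+G_jG_{j-1}$. Moreover $\beta q_{j-1}=p_j-G_j^2$, $p_j^-=\sqrt{S_jG_jM_j}$ and $S_T=0$. By Cauchy–Schwarz and (5),

$$F_t\le O(P^{3/4}t^{1/4})\qquad(1\le t\le n).\tag{7}$$

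We claim that

$$Z_n\le2\epsilon P.\tag{8}$$

Convexity gives $F_t\le-\langle g_t,X_t\rangle$, and (5) gives $X_n/\tau_n=m_n+o(1)$. If $n=T$, alignment then implies $Z_n\le0$. If $G_n\le\epsilon P$, then $Z_n\le(1+o(1))\epsilon P$. If $n\ge P^{-1/2}$, then (6) and (7) give $Z_n\le O(P^{9/8})=o(P)$. This proves (8).

*Step 3: Hardy's inequality.* Combining $F_t\le-\langle g_t,X_t\rangle$ with $F_{t+1}-F_t\ge-\langle g_t,u_t\rangle$ gives

$$Z_t-Z_{t+1}\le\frac{\langle g_t,\tau_tu_t-\gamma_tX_t\rangle}{\tau_t\tau_{t+1}}.$$

Summation by parts gives

$$\tau_tu_t-\gamma_tX_t=\gamma_t\sum_{i=1}^t\tau_i(m_i-m_{i-1})+(1-\gamma_t)\tau_tg_t-\gamma_t\sum_{j=0}^{t-1}(1-\gamma_j)g_j .$$

For $1\le i\le t<n$, the bound $\gamma_t\le a+\Lambda\epsilon$ and (6) imply

$$\frac{\gamma_t\tau_i}{\tau_t\tau_{t+1}}\le(1+C\epsilon)\frac{i-\frac12}{t^2}+O(t^{-2}).$$

Therefore

$$
Z_1-Z_n\le(1+C\epsilon)\sum_{1\le i<t<n}\frac{(i-\frac12)G_tk_i}{t^2}
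+O(1)\sum_{t=1}^{n-1}\frac{G_t}t\Big[G_t+k_t+\frac1t\sum_{i=1}^t(k_i+G_{i-1})\Big].
$$

Taking running averages has norm at most $2$ on $\ell^2$ (Hardy et al., 1952). The bracket thus has $\ell^2$ norm $O(\sqrt P)$. Splitting at $t=\eta^{-1/3}$ and using (4) shows that $\sum_{t=1}^{n-1}G_t^2/t^2=o(P)$. The second sum is therefore $o(P)$.

For the first sum, regard $G_t$ and $k_t$ as step functions on the intervals $(t-1,t]$, for $1\le t<n$. The sum is at most $\langle G,\mathcal Hk\rangle_{L^2}$, where

$$\mathcal Hk(y)=y^{-2}\int_0^yz\,k(z)\,dz=\int_0^1z\,k(zy)\,dz .$$

Minkowski's inequality gives the weighted Hardy bound $\|\mathcal H\|\le\int_0^1z^{1/2}dz=\frac23$. The first sum is thus at most $\frac23Q+o(P)$. Together with (8), this proves the bound on $\tilde P$.

*Step 4: the detour is long and shallow.* By (4) and (5), for $1\le j\le n$,

$$-\langle g_1,m_j\rangle\ge P\big(1-O(\sqrt{\eta j})\big),\qquad G_1G_j=o(P).$$

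Choose a constant $c_\epsilon>0$ so that the first lower bound is at least $P/2$ for $j\le c_\epsilon/\eta$. For $1\le t\le\min\{n,c_\epsilon/\eta\}$, the tangent plane at $x_1$ gives

$$F_t\ge F_1-\sum_{j=1}^{t-1}\langle g_1,u_j\rangle\ge\tau_1Z_1+\tfrac P2(\tau_t-\tau_1)-o(P)\,t .$$

Taking $\epsilon<1/6$, we obtain $Z_t\ge3\epsilon P-o(P)>2\epsilon P$. By (8), $n>c_\epsilon/\eta$.

At $t=\lfloor c_\epsilon/\eta\rfloor$, comparison with (7) gives $Pt=O(P^{3/4}t^{1/4})$, so $P=O(\eta^3)$. Finally, $M_t=1+o(1)$ on the window, so $\delta n\le2\mathcal D=O(P)$. Hence $\delta=O(\eta^4)$. □

### A.3 Bounded total dissipation

We bound the gate term $(\gamma_t-a)(G_t^2-q_t)$ in (3) by cases.

- If $s_t\le0$, it equals $(a-\gamma_t)(p_t-D_t-G_t^2)\le-\lambda S_t+D_t^-$.
- If $0<s_t\le\epsilon$, it is at most $\Lambda\epsilon(G_t^2+|D_t|)$.
- If $t$ is aligned and slow, it is at most $G_t^2+(\gamma_t-a)P_t$.
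- If $t$ is aligned and not slow, then $G_t^2\le\epsilon p_t=\epsilon(q_t+D_t)$. The term is at most $\epsilon|D_t|+(\gamma_t-a)P_t$.

At aligned times, $(\gamma_t-a)/\gamma_t\le1-a$, so $(\gamma_t-a)P_t-(1-a)B_t\le(b-a)\tilde P_t$. Summing (3) and applying Lemma A.1 gives

$$
E_{t_1}-E_{t_0}\le-\sum\Big(\chi G_t^2+a\delta M_t^2+\frac{a\Delta_t^2}{2\eta}+\lambda S_t\Big)+(b-a)\sum_{t\text{ aligned}}\tilde P_t+C\epsilon\Sigma+o(1)\bar E .
$$

The last aligned time contributes $\tilde P_t\le M_t\Delta_t=o(1)\bar E$. The others begin disjoint windows, so Lemmas A.1 and A.2 give

$$\sum_{t\text{ aligned}}\tilde P_t\le\tfrac23\sum G_t^2+C\epsilon\Sigma+o(1)\bar E .$$

The condition $4b+5a<6$ is exactly $\frac23(b-a)<\chi$. If instead $\delta\ge C_0\eta^4$, with $C_0$ large in terms of $\epsilon$, only the first alternative of Lemma A.2 occurs, and the term $\frac23\sum G_t^2$ can be dropped.

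In either case, choosing first $\epsilon$ and then $\eta,\delta$ small gives $E_{t_1}+c\Sigma\le E_{t_0}+\bar E/2$. Applying this also at a time where $\bar E$ is attained gives

$$\sup_{t\ge t_0}E_t\le2E_{t_0},\qquad\sum_{t\ge t_0}d_t\le CE_{t_0}.\tag{9}$$

### A.4 Exponential decay

Let $Y_t=\langle x_t,m_t\rangle$. Then $|Y_t|\le C\sqrt{\eta/\mu}\,E_t$, and

$$\langle x_{t+1},g_{t+1}\rangle=\beta(Y_{t+1}-Y_t)+\delta Y_{t+1}+\beta\eta\langle u_t,m_t\rangle .$$

By strong convexity, the left side is at least $f(x_{t+1})+\frac\mu2\|x_{t+1}\|^2$. Young's inequality then gives

$$f(x_{t+1})\le\beta(Y_{t+1}-Y_t)+\frac{\delta^2}{2\mu}M_{t+1}^2+\eta M_t(M_t+G_t).$$

Summing and using (9),

$$\sum_{t\ge t_0}E_t\le C\Big(\frac1{\sqrt{\eta\mu}}+\frac\delta{\eta\mu}+\frac1\delta\Big)E_{t_0}\le\frac{C}{\rho}E_{t_0},\qquad\rho=\min\{\delta,\eta\mu/\delta\}.$$

By (9) again, $E_{t_0+j}\le2E_t$ for $t_0\le t\le t_0+j$. Hence $E_{t_0+j}\le CE_{t_0}/(\rho j)$. The energy therefore halves every $C/\rho$ steps, which proves the theorem. □

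## B PROOF OF THEOREM 4.3

We build a trajectory on which nearly extremal detours replace all the lost energy. The objective is a quadratic plus a smoothed maximum of affine functions. This form, and the use of fresh coordinates, are standard in oracle lower bounds (Guzmán & Nemirovski, 2015).

### B.1 A nearly extremal profile

Let $w$ be a step function with values $w_1>\dots>w_J>0$ on the intervals $(\xi_{j-1},\xi_j]$, where $0=\xi_0<\dots<\xi_J=1$ and $J\ge2$. Extend it by $w_J$ beyond $1$. Let $y''=w$ with $y(0)=y'(0)=0$, and let $I=\int_0^1w^2$.

**Lemma B.1.** *There are such a $w$ and functions $A_j(\xi)=A_j(0)+\alpha_j\xi-w_jy(\xi)$, for $1\le j\le J$, with the following properties, where $A_0=A_{J+1}=0$.*

1. *$A_j'(0)>0>A_j'(1)$.*
2. *On $[\xi_{j-1},\xi_j]$, $A_j$ is strictly the largest of $0,A_1,\dots,A_J$, except for ties with $A_{j-1}$ at the left end and with $A_{j+1}$ at the right end. The slopes differ at each tie.*
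3. *$(b-a)\alpha_1-\chi I-a|A_J'(1)|>0$.*

*Proof.* With $w_{J+1}=0$, put

$$H=\sum_j(w_j-w_{j+1})\frac{y(\xi_j)}{\xi_j}=\int_0^1w\cdot(y/\xi)'=\int_0^1w\,\mathcal Hw .$$

For the function $\max\{\xi,\rho\}^{-1/2}$ in place of $w$, we have $I=1+\log(1/\rho)$, $H=\frac23\log(1/\rho)+O(1)$ and $w(1)y'(1)\le2$. Since $\frac23(b-a)>\chi$, a small $\rho$ and a fine step approximation give

$$(b-a)H-\chi I-aw_Jy'(1)>0 .$$

Take $\sigma\in(0,\xi_1)$. Let $U_i$ be the secant line of $y$ through $\sigma$ and $\xi_i$, minus $y$. It is strictly concave, vanishes at $\sigma$ and $\xi_i$, and has $U_i'(0)>0>U_i'(1)$. Define

$$A_j=\sum_{i\ge j}(w_i-w_{i+1})U_i\quad(j\ge2),\qquad A_1=\alpha_1\xi-w_1y,$$

with $\alpha_1$ chosen so that $A_1(\xi_1)=A_2(\xi_1)$.

The difference $A_1-A_2$ is strictly concave, positive at $0$ and zero at $\xi_1$. Thus, for $\xi>\sigma$, each $A_j-A_{j+1}$ has the sign of $\xi_j-\xi$ and a simple zero at $\xi_j$. Also $A_1>0$ on $(0,\xi_1]$, and $A_j<0$ on $[0,\sigma)$ for $j\ge2$. These facts give properties 1 and 2. Finally, $\alpha_1\to H$ as $\sigma\to0$, and $|A_J'(1)|\le w_Jy'(1)$. This gives property 3 for small $\sigma$. □

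### B.2 One bounce

We will fix a small $\zeta>0$, a large integer $K$ and a large $R$, in that order, and then take $\epsilon$ small. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ with these constants fixed, uniformly in $\eta\le8$. Set

$$N=\lceil1/(\epsilon\eta)\rceil,\qquad\varrho=\epsilon/N^2,\qquad\ell=\eta/\varrho .$$

For $c_1$ small in terms of $\epsilon$, the hypotheses give $\delta\le\epsilon\varrho^2$, $\eta\mu\le\epsilon\varrho^4$ and $\mu\le\frac12$.

A *wall* is an affine function $h$. Each iterate is either *free*, with $g_t=\mu x_t$, or assigned a wall, with $g_t=\mu x_t+\nabla h$. We run (1) with these prescribed gradients and realize them by one function in Section B.4. The construction keeps $\|x_t\|=O(\ell)$, so that

$$\|\mu x_t\|=O(\epsilon\varrho^3).\tag{10}$$

**Lemma B.2.** *Let $n\in\{N,KN\}$, and put $\theta=\epsilon/n$, $G=\theta/n$, $\Pi=nG^2$ and $\nu=\sqrt\epsilon\,\eta\Pi$. Let $e,e'$ be orthonormal. Suppose that $x_0$ is free, $\gamma_0$ is bounded away from zero, and $-m_0=(1+o(1))e+o(\theta)$. There are walls $h_1,\dots,h_J$ with*

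$$\nabla h_j=G(\theta\alpha_je-w_je'),$$

*a time $T=(1+o(1))n$, and an assignment of these walls to $x_1,\dots,x_{T-1}$, with $x_T$ free, such that:*

1. *At each of $x_1,\dots,x_{T-1}$, the assigned wall exceeds zero and the other $J-1$ walls by at least $\nu$. All $J$ walls are nonpositive at $x_0$ and $x_T$.*
2. *The directions of $-m_t$ for $t\le T$, and of $-u_t$ for $t<T$, are $e+\theta y'(t/n)e'+o(\theta)$.*
3. *The change $\mathcal E=\frac a2(M_T^2-M_0^2)$ is $O(\Pi)$, with a constant depending only on $\phi$ and the profile. We may choose a **brake**, with $\mathcal E\le-\chi I\,\Pi$, or a **pump**, with*

$$\mathcal E\ge\Pi\big[(\gamma_0-a)\alpha_1-\chi I-a|A_J'(1)|-o(1)\big].$$

*Proof.* For $j<J$, assign $h_j$ when $n\xi_{j-1}<t\le n\xi_j$. Provisionally assign $h_J$ at all later $t\le2n$. The iterates do not depend on the additive constants of the walls. Summing the buffer recursion gives

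$$-m_t=(1+o(1))e+\theta y'(t/n)e'+o(\theta).$$

For $t\ge1$, we have $G_t\asymp G$ and $p_t,q_t=O(\Pi)$, so $\gamma_t=a+O(\theta)$. Since $G=o(\theta)$, we also have $u_t=\gamma_tm_t+o(\theta)$. This proves property 2 and gives, for all $j$ and $t\ge0$,

$$h_j(x_{t+1})-h_j(x_t)=\eta\gamma_t\Pi\big(A_j'(t/n)+o(1)\big).\tag{11}$$

We now fix the additive constants. Set $h_1(x_0)=0$ for a pump, and $h_1(x_1)=\nu$ for a brake. For $j<J$, require $h_j-h_{j+1}=\nu$ at the last iterate assigned to $h_j$. By (11) and induction on $j$,

$$h_j(x_t)=\eta an\Pi\big(A_j(t/n)+o(1)\big).$$

Let $T$ be the first time after the last switch with $h_J(x_T)\le0$, and make $x_T$ free. Then $T=(1+o(1))n$. If $h_J(x_{T-1})<\nu$, lower $h_J$ by $\nu$, which moves the exit one step earlier.

Away from ties, property 1 follows from Lemma B.1(2). Near a tie, the relevant difference is monotone by (11), with increments of order $\eta\Pi\gg\nu$. Our choices of constants give the required margin there.

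Identity (2) is algebraic. It remains true when $f(x_t)$ is replaced, in both $E_t$ and $B_t$, by the value of the assigned wall, or by zero at a free iterate. Sum it over $0\le t<T$. The left side is $\mathcal E/\beta$, and the right side consists of the following terms.

- The gate term at $t=0$ is $(\gamma_0-a)\alpha_1\Pi+o(\Pi)$.
- The later gate terms total $O(n\theta\Pi)=o(\Pi)$.
- The terms quadratic in the gradients total $-\chi I\Pi+o(\Pi)$.
- Friction contributes $O(n\delta)=o(\Pi)$.
- Up to a total error $o(\Pi)$, $B_t$ vanishes except at switches. At a switch it equals $(h_{\rm old}(x_t)-h_{\rm new}(x_t))/\eta$, where a free iterate has the zero wall.

Up to $o(\Pi)$, the switch term at entry is $0$ for a pump and $\gamma_0\alpha_1\Pi$ for a brake. It is zero at intermediate switches, and it lies in $[0,a|A_J'(1)|\Pi]$ at the exit. Adding these contributions proves property 3. □

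### B.3 The route

Choose $\zeta$ so that Lemma B.1(3) still holds with $\phi(\cos3\zeta)$ in place of $b$. Let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal, and define

$$z_i=R\ell\,\mathbf e_i\quad(i\text{ even}),\qquad z_i=\zeta R\ell\,\mathbf e_i\quad(i\text{ odd}).$$

The trajectory follows the polygon $z_0z_1z_2\cdots$. Its *heading* is the direction of $-m_t$.

**Launch.** Start at $x_1=z_0$ with $m_0=0$. Assign to the first $\lceil1/\varrho\rceil$ iterates one wall of slope $\varrho$, decreasing in the direction $z_1-z_0$ and vanishing at the next iterate. This covers a distance at most $2\ell$ and produces $M_t=1+o(1)$. The wall is at least $c\eta\varrho$ at its own iterates.

**Flights.** Continue with free iterates until the closest approach to the next vertex $z_i$.

**Corners.** Let $x$ be the point reached. In the plane through $x$ spanned by the heading and $z_{i+1}-x$, perform consecutive bounces until the heading is within $O(\epsilon/N)$ of the direction $z_{i+1}-x$. For each bounce, $e$ is the projected heading and $e'$ is the in-plane normal on the turning side.

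We check, by induction along the route, that Lemma B.2 continues to apply.

*Position.* A bounce turns through $\theta(y'(1)+o(1))$. A corner therefore takes $O(1/\varrho)$ steps and has length at most $C_K\ell$, where $C_K$ does not depend on $R$. Each corner aims afresh, so it lies within $3C_K\ell$ of its vertex and errors do not accumulate. After division by $R\ell$, the route, its flight directions and its corner planes are as close as we wish to those of the polygon, provided $R$ is large. In particular,

$$\tfrac12\zeta R\ell\le\|x_t\|\le2R\ell.\tag{12}$$

*Gates.* The plane through three consecutive vertices misses the origin. At free iterates, $s_t$ therefore stays away from $-1$, and $\gamma_t$ stays away from zero. Each flight takes $O(1/\varrho)$ steps. By (10), the quadratic term contributes only $O(\epsilon\varrho^2)$ to the momentum during a flight or corner. Flights are thus straight, and corners planar, up to an angle $o(\theta)$.

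*Speed.* A flight changes $M^2$ by $o(\varrho)$. By default, use brakes with $n=KN$. They decrease $M^2$ by order $\varrho/K^2$ per unit of turning angle.

During the final angle $\zeta$ of an even corner, the heading is within $3\zeta$ of $-x_t$. Free iterates there have $\gamma_t\ge\phi(\cos3\zeta)$. On this part we may instead use pumps with $n=N$, which increase $M^2$ by at least $c\varrho$ per unit angle.

Choose $K^2\gg1/\zeta$. A round of two corners and their flights then increases $M$ if pumps are used and decreases it otherwise, by $O(\varrho)$ in both cases. Use pumps exactly when the round starts with $M<1$. This keeps $M_t=1+o(1)$ forever and completes the induction.

### B.4 One convex function realizes the route

**Lemma B.3.** *For large $R$ and small $\epsilon$, each wall is nonpositive at the origin and at all iterates outside its own bounce or launch.*

*Proof.* The launch wall decreases along the first flight. It is negative on the rest of the route and at the origin, because $\langle z-z_0,z_1-z_0\rangle\ge\|z_0\|^2$ for $z\in\{0,z_1,z_2,\dots\}$. For the other walls, we count the launch as part of the first flight.

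Let $h$ belong to the corner at $z_i$, and scale it to unit slope. Let $e$ and $e'$ be the initial heading and turning normal of that corner, and measure angles from $e$. Then

$$\nabla h=\sin\psi\,e-\cos\psi\,e'$$

for some $\psi$. By Lemma B.1(1), $0<\alpha_j/w_j<y'(1)$. So $\psi$ lies between the initial and final headings of the wall's bounce, at distance at least $c\theta$ from both. The whole corner turns through at most $\pi-c$. Constants here may depend on $\zeta$ and $K$, but not on $R$.

*The corner and its two flights.* A step at angle $\psi'$ changes $h$ at rate $\sin(\psi-\psi')+o(\theta)$. Hence $h$ increases from the start $x'$ of the incoming flight until its bounce. It decreases from the end of the bounce to the end of the outgoing flight. By Lemma B.2(1), $h\le0$ on both stretches, and

$$h(x')\le-\tfrac12R\ell\sin\psi.\tag{13}$$

*Distant vertices.* Let $\bar z$ be the point nearest the origin on the line $z_{i-1}z_i$. In the limiting polygon, $e'$ is a positive multiple of $z_{i+1}-\bar z$. For $z=0$, or $z=z_k$ with $|k-i|\ge2$, orthogonality gives

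$$\langle z_{i+1}-\bar z,\,z-z_i\rangle=\langle z_{i+1}-\bar z,\,z-\bar z\rangle=\|\bar z\|^2>0.\tag{14}$$

The same calculation applies to the final turning normal of the corner. The unit vector $-\nabla h$ is a nonnegative combination of these two normals. Therefore $h(z)\le-cR\ell$ for large $R$. This covers the origin, the corners at these vertices, and all flights between them.

*Adjacent corners.* Let $e''$ be the final turning normal of the previous corner, if there is one. In the limiting polygon, it is a positive multiple of $z_{i-2}-\bar z$. So $\langle e',e''\rangle>0$ by (14).

That corner turns in one direction through less than $\pi$. Each of its points therefore has the form

$$x=x'+v_1e+v_2e''+o(\theta\ell),\qquad|v_1|\le C_K\ell,\quad0\le v_2\le C_K\ell .$$

Consequently,

$$h(x)-h(x')\le C_K\ell\sin\psi-v_2\cos\psi\,\langle e',e''\rangle+o(\theta\ell).$$

If $\cos\psi\ge0$, the middle term is nonpositive. Otherwise $\sin\psi\ge c$. In both cases, the right side is at most $C\ell\sin\psi$. By (13), $h(x)\le-\frac14R\ell\sin\psi$ for large $R$.

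The flight into the previous corner has $h\le-c\theta\ell$ at both ends and stays within $o(\theta\ell)$ of a segment. So $h<0$ along it. The next corner and its outgoing flight are handled by the same geometric argument with the route reversed. □

Stop the construction at the end of the first flight that finishes after the given horizon. It uses finitely many coordinates and walls. Let $V$ be the maximum of zero and all these walls, and define

$$f(x)=\frac\mu2\|x\|^2+\min_z\Big\{V(z)+\frac14\|x-z\|^2\Big\}.$$

The second term is a Moreau envelope. It is convex with $\frac12$-Lipschitz gradient, and its gradient at $x$ equals $W$ exactly when $W\in\partial V(x-2W)$. Thus $f\in\mathcal F$.

At the origin and at free iterates, $V$ attains its minimum $0$, so the envelope has zero gradient. At any other iterate, the assigned wall $h$ exceeds every competing piece by at least $c\varrho^2/\sqrt\epsilon$. This follows from Lemmas B.2 and B.3, from $\eta N\ge1/\epsilon$, and from the launch bound. All slopes are $O(\varrho)$, so shifting the point by $-2\nabla h$ changes each piece by $O(\varrho^2)$. The wall $h$ therefore remains maximal at the shifted point.

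Hence $\nabla f(x_t)=g_t$ throughout, and $f$ is minimized at the origin. Inequality (12) proves the theorem. □

## C CYCLES AND QUADRATIC BOUNDS

### C.1 Realizing a symmetric cycle

**Lemma C.1.** *Let $\mu\le\frac12$, and let $(x_t,g_t)=(U^tx_0,U^tg_0)$ for an orthogonal map $U$ of finite order. Suppose that for all $j$,*

$$\langle g_0,x_0-x_j\rangle\ge2\|g_0-g_j\|^2+2\mu\|x_0-x_j\|^2.\tag{15}$$

*Then some $\mu$-strongly convex $f$ with $1$-Lipschitz gradient has $\nabla f(x_t)=g_t$ for all $t$.*

*Proof.* Put $w_t=g_t-\mu x_t$, and let $\mathcal C$ be the convex hull of the points $x_t-2w_t$. Norms are constant along the orbit, so (15) gives

$$\langle w_0,x_0-x_j\rangle\ge\|w_0-w_j\|^2=2\langle w_0,w_0-w_j\rangle .$$

By symmetry, each $x_t$ therefore projects onto $\mathcal C$ at $x_t-2w_t$. Take $f(x)=\frac\mu2\|x\|^2+\frac14\operatorname{dist}(x,\mathcal C)^2$. □

### C.2 Proof of Proposition 4.4

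Assume $\delta,\mu\le\epsilon^3\eta$. Asymptotic notation refers to $\epsilon\to0$.

**Case (i).** Identify $\mathbb R^2$ with $\mathbb C$. Choose an integer $k$ with $\omega=2\pi/k\asymp\sqrt{\epsilon\eta}$. The recursion (1) is satisfied by

$$m_t=e^{\mathrm i\omega t},\qquad g_t=(1-\beta e^{-\mathrm i\omega})m_t,\qquad x_t=\frac{\eta u_t}{1-e^{\mathrm i\omega}},$$

with a constant gate $a+o(1)$. Since $\delta=o(\omega^2)$, we have $|g_0|\asymp\omega$, $|x_0|\asymp\eta/\omega$, and

$$\vartheta:=\arg(x_0/g_0)=\omega\big((1-a)/a+o(1)\big).$$

As $a>2/3$, this gives $|\vartheta|\le(1-c)\omega/2$. For $0<j<k$, it follows that

$$\langle g_0,x_0-x_j\rangle=2|g_0||x_0|\sin(j\omega/2)\sin(j\omega/2+\vartheta)\ge c\eta\sin^2(j\omega/2).$$

The right side of (15) is $8(|g_0|^2+\mu|x_0|^2)\sin^2(j\omega/2)=o(\eta)\sin^2(j\omega/2)$. Lemma C.1 applies.

**Case (ii).** Choose $k$ divisible by $6$, with $\omega=2\pi/k\asymp\epsilon\eta$. Consider two scalar signals of the form $g_t=\omega v_t\cos\omega t$. In the first, $v_t$ repeats the pattern $(5,-1,-1)$. In the second, $v_t$ is a constant $\sigma\in[\frac12,1]$. Writing $\bar v$ for the mean of $v_t$, the periodic buffer is

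$$m_t=\sum_{i\ge0}\beta^ig_{t-i}=\bar v\sin\omega t+o(1).$$

Let $a_\pm=(\phi(1)\pm\phi(-1))/2>0$. Except at the at most two zeros of $g_t$ in each period,

$$u_t=a_+m_t+a_-\operatorname{sign}(g_t)|m_t|+O(\omega).\tag{16}$$

Since $u_{t+k/2}=-u_t$, the recursion $x_{t+1}=x_t-\eta u_t$ has a periodic solution with mean zero, and $x_t=O(\eta/\omega)$.

Stack all $k$ time shifts of both signals as $2k$ scalar tensors, scaled by $k^{-1/2}$, and write the stacked vectors in bold. One time step permutes the coordinates. Inner products are time averages, summed over the two signals. Put

$$\mathcal R(j)=\langle\boldsymbol g_0,\boldsymbol x_0-\boldsymbol x_j\rangle,\qquad\text{so that}\qquad\mathcal R(j+1)-\mathcal R(j)=\eta\langle\boldsymbol g_0,\boldsymbol u_j\rangle=O(\eta\omega).$$

The mean of $|\sin\cdot\cos|$ is $1/\pi$. For the first pattern, the mean of $v_{t-j}\operatorname{sign}v_t$ is $7/3$ if $3\mid j$, and $-5/3$ otherwise. For $|j|\le2\omega^{-2/3}$, equation (16) therefore gives

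$$\mathcal R(j+1)-\mathcal R(j)=\frac{a_-\eta\omega}\pi\Big(\sigma^2-\frac53+4\cdot\mathbf 1_{3\mid j}+o(1)\Big).\tag{17}$$

When $3\mid j$, expanding $\cos\omega(t-j)$ shows that

$$\mathcal R(j)=A(1-\cos j\omega)+B\sin j\omega$$

exactly, for constants $A$ and $B$. Summation by parts and (16) give

$$A=\langle\boldsymbol g_0,\boldsymbol x_0\rangle=\eta\langle\boldsymbol u_0,\boldsymbol m_0\rangle+O(\delta\eta/\omega)\ge c\eta .$$

By (17),

$$2B\sin3\omega=\mathcal R(3)-\mathcal R(-3)=\frac{a_-\eta\omega}\pi\big(6\sigma^2-2+o(1)\big).$$

The coefficient $B$ is continuous in $\sigma$, so we can choose $\sigma^2=\frac13+o(1)$ with $B=0$.

The bracket in (17) now repeats the values $\frac83,-\frac43,-\frac43$, up to $o(1)$. Let $j'=3\lfloor j/3\rfloor$. If $|j|\le\omega^{-2/3}$ and $3\nmid j$, then $\mathcal R(j)\ge\mathcal R(j')+c\eta\omega$. If $\omega^{-2/3}<|j|\le k/2$, then $\mathcal R(j')\ge c\eta(j\omega)^2$, which dominates the $O(\eta\omega)$ difference. Thus

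$$\mathcal R(j)\ge c\eta\big((j\omega)^2+\omega\mathbf 1_{3\nmid j}\big)\qquad(|j|\le k/2).$$

The right side of (15) is at most

$$C\omega^2\big((j\omega)^2+\mathbf 1_{3\nmid j}\big)+C\mu\eta^2j^2 .$$

This is smaller, because $\omega=o(\eta)$ and $\eta\mu=o(\omega^2)$. Lemma C.1 applies again. □

### C.3 Proof of Lemma 4.5

Start from $x_1=1$ and $m_0=0$. On $f=x^2/2$, we have $u_t=x_t+\gamma_t\sum_{j=1}^{t-1}\beta^jx_{t-j}$. If $|x|$ has at least tripled at each earlier step, then $|u_t|\ge|x_t|/2$. For $\eta\ge8$, it triples again, so the iterates diverge.

Now take $f=\mu x^2/2$, and put $\omega=\sqrt{\eta\mu}$ and $y_t=\eta m_{t-1}/\omega$. Then

$$x_{t+1}=(1-\omega^2)x_t-\gamma_t\beta\omega y_t,\qquad y_{t+1}=\beta y_t+\omega x_t .$$

Suppose $\delta\ge4\omega$. If $0\le y_t\le2\omega x_t/\delta$, then

$$x_{t+1}\ge(1-3\omega^2/\delta)x_t\ge(1-\delta/2)x_t,\qquad 0\le y_{t+1}\le\frac{2\omega}\delta(1-\delta/2)x_t\le\frac{2\omega}\delta x_{t+1}.$$

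This cone is invariant, so $r\le C\omega^2/\delta$.

Suppose $\delta<4\omega$. Each update matrix is within $C\omega$ of the identity, so $\|(x_t,y_t)\|\ge e^{-C\omega t}$. In one dimension, the gate takes at most three values. If it is nonzero infinitely often, then at those times $|y_t|\le C'(|x_t|+|x_{t+1}|)$, with $C'$ independent of $t$. Otherwise, eventually $x_t\ne0$ and $x_{t+1}=(1-\omega^2)x_t$. In both cases, $r\le C\omega$. □
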